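# Backward Retrieval in Dense Associative Memory: Storage Capacity of Low-Degree Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-body Hebbian tensor with one shifted pattern index stores a cycle of $M$ independent unbiased binary patterns on $N$ neurons. A readout linear in the couplings predicts the next pattern up to $M$ of order $N^{n-1}$. We ask whether the same couplings can be read backward. For fixed $n\ge3$, we consider readouts that are polynomials of degree $D$ in the couplings and depend arbitrarily on the cue. We prove that if $M\ge N^{(n+1)/2}D^{(n-3)/2}$ and $D$ is at most a small power of $N$, every such readout is asymptotically uncorrelated with every function of the preceding pattern. The exponent $(n+1)/2$ is optimal, since bounded degree suffices for $M\le N^{(n+1)/2-\epsilon}$. For $n=3$, the threshold for one backward step from an exact cue is sharp and lies at $M=N^2$. For $n\ge4$, the forward and backward exponents differ. Between them, the predecessor can still be found in polynomial time by running once around the cycle, even with a noisy cue and noisy couplings. In this model, therefore, the failure of low-degree polynomials does not imply computational hardness.

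## I. Introduction

The Hopfield network stores binary patterns in pairwise Hebbian couplings [1], and its capacity is proportional to the number $N$ of neurons [2]. Dense associative memories use $n$-body couplings and raise the capacity to order $N^{n-1}$ [3]. A different modification links each pattern to its successor, so that the network steps through a sequence [4]. The capacity of the pairwise sequence network was computed in Ref. [5].

The two modifications can be combined. Chaudhry *et al.* showed that the resulting network recalls a cycle of order $N^{n-1}/\ln N$ patterns without error [6]. Mishima, Sakata, and Mimura used generating functional analysis to obtain a closed recursion for the overlap, and from it a capacity of order $N^{n-1}$ [7]. These results concern retrieval in the stored direction.

For pairwise couplings the opposite direction poses no new problem, because the transposed matrix stores the reversed sequence, as in bidirectional associative memory [8]. Reverse replay has also been obtained in neural fields with delays [9]. In the model of Ref. [7], however, one tensor index carries the later pattern and $n-1$ indices carry the earlier one. No permutation of the indices reverses the sequence. How many patterns can then be stored if the *predecessor* of a cue is to be recalled? We know of no earlier treatment of this question.

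The model prescribes no backward dynamics, so a negative answer must cover a class of procedures. We use the low-degree framework of Schramm and Wein [10], which allows any polynomial of degree $D$ in the data. This class contains power iteration on matrices built polynomially from the couplings, and message passing with polynomial nonlinearities, for as long as the degree stays below $D$.

The closest earlier result is due to Wein [11]. He located the low-degree threshold for finding the largest of $M$ independent binary components of a symmetric order-$n$ tensor at $M\approx N^{n/2}$, up to logarithmic factors. Sohn and Wein obtained sharp low-degree thresholds for several models with independent noise, including the spiked Wigner matrix [12]. These results do not cover our problem. Here there is no independent noise, consecutive terms share a pattern, and the cue makes the following patterns easy to compute.

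In this paper we show that the backward capacity of low-degree readouts has exponent $(n+1)/2$, and we determine the exact constant for $n=3$. From Ref. [11] we take the idea of a dual certificate that assigns each tensor entry to a different component and is defined by a triangular recursion. As in Ref. [12], we organize the count by the excess of a graph. The new ingredient is a change of variables in a generating function, which accommodates the chain structure and removes the forward information carried by the cue.

Section II defines the model and the backward problem. Section III reduces the problem to a combinatorial sum. Section IV states the impossibility result and its consequences, and Sec. V gives matching readouts. Section VI concludes. The proofs are in the appendices.

## II. Model

### A. Forward update rule

Fix $n\ge3$ and put $p=n-1$. The patterns $\xi^\mu\in\{\pm1\}^N$, with $\mu$ taken modulo $M\ge4$, are independent and uniform. Up to normalization, the coupling tensor of Ref. [7] is

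$$
J_{ij_1\dots j_p}=\sum_{\mu}\xi_i^{\mu+1}\xi^\mu_{j_1}\cdots\xi^\mu_{j_p}, \tag{1}
$$

where repeated indices are allowed. All neurons are updated in parallel by

$$
S_i\leftarrow\operatorname{sgn}h_i(S),\qquad
h_i(S)=N^{-p}\sum_{j_1,\dots,j_p\ne i}J_{ij_1\dots j_p}S_{j_1}\cdots S_{j_p}. \tag{2}
$$

Following Ref. [7], we call $\alpha'=(2n-3)!!\,M/N^{p}$ the loading rate. All limits are taken as $N\to\infty$ at fixed $n$.

### B. The backward retrieval problem

We are given $J$ and the cue $\xi^0$, and we seek information about $\xi^{-1}$.

**Definition 1 (Readout and backward correlation).** A *readout of degree $D$* is a polynomial $f$ of degree at most $D$ in the entries of $J$, whose coefficients are arbitrary functions of $\xi^0$. The *backward correlation* is

$$
\rho_D=\sup\mathbb E\big[f\,g(\xi^{-1})\big]. \tag{3}
$$

The supremum runs over readouts of degree $D$ with $\mathbb Ef^2=1$ and over functions $g:\{\pm1\}^N\to\mathbb R$ with $\mathbb Eg=0$ and $\mathbb Eg^2=1$.

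No restriction is placed on the degree of $g$. If $\rho_D\to0$, a readout asymptotically predicts no feature of the predecessor better, in mean square, than a constant does.

## III. Analysis

### A. Generating function of the couplings

Multiplying site $i$ of every pattern by $\xi_i^0$ changes each coupling by a sign determined by the cue. We may therefore condition on the cue and take it to be $\mathbf 1=(1,\dots,1)$. We number the patterns backward, writing $x^r=\xi^{-r}$. Then $x^0=x^M=\mathbf 1$, the vectors $x^1,\dots,x^{M-1}$ are independent and uniform, and the target is $x^1$.

An *edge* is a pair $e=(i,A)$, consisting of an output site $i$ and a set $A$ of at most $p$ input sites. With $x_A=\prod_{j\in A}x_j$, define

$$
\chi_e^r=x_i^{r-1}x_A^r,\qquad J_e=\sum_{r=1}^M\chi_e^r. \tag{4}
$$

We call $r$ the *link* of $\chi_e^r$. Every entry of (1) is one of the $J_e$, so it suffices to treat polynomials in the $J_e$.

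**Definition 2 (Tilted average).** For a function $u$ of the patterns, let

$$
\langle u\rangle=\frac{\mathbb E\big[u\exp(\sum_e\lambda_eJ_e)\big]}{\mathbb E\big[\exp(\sum_e\lambda_eJ_e)\big]}, \tag{5}
$$

regarded as a formal power series in the variables $\lambda_e$.

For a power series $F$ and an ordered list $\mathbf e=(e_1,\dots,e_k)$ of edges, let $F[\mathbf e]=\partial_{e_1}\cdots\partial_{e_k}F(0)$. We write $F\equiv G$ when two series agree up to degree $D$. The coefficients of (5) are sums of joint cumulants:

$$
\langle u\rangle[\mathbf e]=\sum_{r_1,\dots,r_k}\kappa\big(u,\chi_{e_1}^{r_1},\dots,\chi_{e_k}^{r_k}\big). \tag{6}
$$

### B. Change of variables and correlation bound

Put $\psi_e=\langle\chi_e^r\rangle$ for a link with $D+2\le r\le M-D-1$. Appendix A shows that, up to degree $D$, this series does not depend on $r$, and that $\psi_e=\lambda_e+O(\lambda^2)$. The $\psi_e$ can thus be used as coordinates. For each function $g$ of $x^1$ there is a unique polynomial $\Phi_g$ of degree at most $D$ such that

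$$
\langle g\rangle\equiv\Phi_g(\psi). \tag{7}
$$

**Proposition 1.** *Let $D\ge1$, $M\ge18D^3$, and $\mathbb Eg=0$. Every polynomial $f$ of degree at most $D$ in the $J_e$ satisfies*

$$
\big(\mathbb E[fg]\big)^2\le2\,\mathbb E[f^2]\sum_{k=1}^D\frac1{k!\,M^k}\sum_{\mathbf e=(e_1,\dots,e_k)}\Phi_g[\mathbf e]^2. \tag{8}
$$

**Remark 1.** Link $M$, which joins the cue to its successor, does not contribute to the sum in (8). The cue is not random, so a nonzero cumulant can connect this link to $x^1$ only by passing around the whole cycle. This requires far more than $D$ factors.

## IV. Main Results

### A. Absence of low-degree backward retrieval

Estimating the sum in (8), as we do in Appendix B, gives our main result.

**Proposition 2.** *For each $n\ge3$ there is $c_n>0$ such that the following holds for all large $N$. If $1\le D\le N^{c_n}$ and*

$$
M\ge N^{(n+1)/2}D^{(n-3)/2}, \tag{9}
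$$

*then $\rho_D\le N^{-1/5}$.*

For $n=3$, condition (9) is simply $M\ge N^2$. For $n\ge4$ and $M\ge N^{(n+1)/2+\epsilon}$, it excludes all degrees up to a positive power of $N$.

**Remark 2.** The bound persists if independent noise is added to $J$ or applied to the cue, as one sees by conditioning on the noise. It also holds, with the same proof, for an open sequence ending at the cue, in which $x^M$ is a further independent pattern.

### B. Comparison with forward retrieval

The field $h_i(\xi^0)$ is a readout of degree one. It equals $(1-1/N)^p\xi_i^1$ plus crosstalk that is uncorrelated with $\xi_i^1$. At fixed $\alpha'$ the variance of the crosstalk tends to $\alpha'$, so the correlation with $\xi_i^1$ tends to $(1+\alpha')^{-1/2}$.

For $n\ge4$ and any fixed $\alpha'>0$, condition (9) holds for all $D\le N^{c_n}$ once $N$ is large. Thus, throughout the retrieval phase of Ref. [7], degree one suffices for a step forward, while degree $N^{c_n}$ gives no correlation with the preceding pattern.

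### C. Retrieval around the cycle

The predecessor of the cue is also its $(M-1)$-th successor.

**Proposition 3.** *Fix $\epsilon>0$ and $0\le q<1/2$, and let $M\le N^{n-1-\epsilon}$. Add independent centered Gaussian noise of variance at most $M$ to each entry of $J$, and flip each bit of the cue independently with probability $q$. With probability tending to one, $M-1$ updates of (2) take the corrupted cue exactly to $\xi^{-1}$.*

Without noise this is the error-free recall of Ref. [6], and the extension in Appendix C is routine. Its interest lies in the comparison with Proposition 2. For $n\ge4$ and

$$
N^{(n+1)/2+\epsilon}\le M\le N^{n-1-\epsilon}, \tag{10}
$$

readouts fail up to a degree that is a power of $N$, yet the network itself finds the predecessor in polynomial time.

Low-degree bounds are often read as evidence that no efficient algorithm exists. Known exceptions include noise-sensitive lattice methods [13] and constructions from error-correcting codes [14]. The exception (10) is invariant under permutations of the neurons and tolerates noise as large as the couplings. It is an estimation problem, so it does not bear on the formal low-degree conjecture for testing against a product measure.

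### D. Interpretation and correspondence with tensor PCA

Contracting the output index with the cue gives

$$
T=\frac1N\sum_i\xi_i^0J_{i\,\cdot\,\dots\,\cdot}=(x^1)^{\otimes p}+\sum_{r=2}^Mw_r(x^r)^{\otimes p},
\qquad w_r=\frac1N\sum_ix_i^{r-1}. \tag{11}
$$

The crosstalk entries have variance about $M/N$. If they were independent Gaussians, (11) would be an instance of tensor principal component analysis (PCA) [15]. Spectral methods solve that problem up to noise variance of order $N^{p/2}$ [16], and the degree-$D$ detection threshold is of order $N^{p/2}D^{(p-2)/2}$ [17]. Equating this to $M/N$ gives the scale in (9).

This correspondence is only heuristic. The other slices of $J$ depend on the same patterns, and Proposition 3 shows that they can be exploited. Proposition 2 proves that low-degree readouts cannot use them to pass the scale (9).

## V. Algorithmic Validation

We now show that explicit readouts attain the threshold.

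### A. Spectral backward retrieval

**Proposition 4.** *Fix $n\ge3$ and $\epsilon>0$, and let $M\le N^{(n+1)/2-\epsilon}$.*

*(i) There is a readout $f$, of a degree $D$ depending only on $n$ and $\epsilon$, with $\mathbb E(f-\xi_1^{-1}\xi_2^{-1})^2\to0$. In particular, $\rho_D\to1$.*

*(ii) There is a polynomial-time algorithm that, with probability tending to one, returns exactly $\xi^{\mu-1}$ from the cue $\xi^\mu$ for every $\mu$. For each cue it accesses $J$ only through at most two contractions of the output index.*

The algorithm unfolds $T$ into a matrix, as in Refs. [15,16], and then corrects the remaining errors. Propositions 2 and 4 together identify $(n+1)/2$ as the exponent of the low-degree backward capacity.

### B. Sharp threshold for three-body couplings

For $n=3$, the tensor $T$ is a symmetric matrix.

**Proposition 5.** *Let $n=3$ and $M/N^2\to\alpha\in(0,1)$. The unit eigenvector $v$ of the largest eigenvalue of $T$ satisfies*

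$$
\frac{(v\cdot\xi^{-1})^2}{N}\to1-\alpha \tag{12}
$$

*in probability. Moreover, $\liminf\rho_D\ge1-\alpha$ for some $D=O(\ln N)$.*

This is an outlier transition of the Baik–Ben Arous–Péché type [18]. By Proposition 2, no readout of degree at most $N^{c_3}$ improves on its threshold, even with access to the whole tensor. The transition lies at $M=N^2$, that is, at $\alpha'=3$.

This value concerns one step from an exact cue, whereas the critical rate $\alpha'_c=0.252$ of Ref. [7] concerns sustained forward retrieval. At that rate, the limit in (12) is still above $0.91$.

## VI. Discussion and Conclusion

Shifting one index of a dense Hebbian tensor treats the two directions of a sequence differently. Low-degree readouts work forward up to $M$ of order $N^{n-1}$, whereas their backward capacity has exponent $(n+1)/2$. For $n=3$ these exponents agree, and the backward threshold is $M=N^2$. For $n\ge4$ the two scales differ by a factor $N^{(n-3)/2}$.

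The obstruction does not come from instability of the predecessor. Lemma 3 below shows that, up to sign, the predecessor is an attractor of the dynamics defined by $T$ throughout the range (10). Any state with a fixed nonzero overlap converges to it. The difficulty is to obtain such an overlap from the cue.

Three questions remain open. We have not shown that the power of $D$ in (9) is optimal for $n\ge4$. For $n=3$, we have not determined the largest $\alpha$ at which approximate backward steps can be iterated. Finally, for an open sequence the route around the cycle is unavailable. We conjecture that in the range (10) no polynomial-time algorithm then finds the predecessor.

## Appendix A: Proof of Proposition 1

A joint cumulant vanishes if its arguments split into two independent families. The variable $\chi_e^r$ involves only the patterns $r-1$ and $r$.

Let $R_k$ be the set of ordered tuples $(r_1,\dots,r_k)$ in $[D+2,M-D-1]$ whose entries are pairwise at distance at least $2D+2$. For $k\le D$,

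$$
|R_k|\ge(M-9D^2)^k\ge M^k/2 .
$$

Take such a tuple and let $u=\prod_j\chi_{e_j}^{r_j}$. In (6), only links in the windows $[r_j-D,r_j+D]$ contribute up to degree $D$. We may therefore delete all other links from the exponent in (5). The windows involve disjoint sets of patterns and avoid the cue. The tilted average then factorizes, and each factor is independent of the position of its window. Hence $\psi_e$ is well defined up to degree $D$, and

$$
\Big\langle\prod_{j=1}^k\chi_{e_j}^{r_j}\Big\rangle\equiv\prod_{j=1}^k\psi_{e_j}. \tag{A1}
$$

For $2\le r\le M-1$, the $\chi_e^r$ are distinct nonconstant monomials in independent signs. They are centered and orthonormal, so $\psi_e=\lambda_e+O(\lambda^2)$.

Define

$$
u_g=\sum_{k=1}^D\frac1{k!\,|R_k|}\sum_{\mathbf e}\Phi_g[\mathbf e]\sum_{\mathbf r\in R_k}\prod_{j=1}^k\chi_{e_j}^{r_j}. \tag{A2}
$$

Since $\Phi_g(0)=\mathbb Eg=0$, Eqs. (A1) and (7) give $\langle u_g\rangle\equiv\langle g\rangle$. Multiply by the denominator of (5) and compare coefficients. This yields $\mathbb E[fu_g]=\mathbb E[fg]$ for every $f$ of degree at most $D$.

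Each monomial in (A2) determines the unordered set of pairs $(e_j,r_j)$, and so occurs exactly $k!$ times. Therefore

$$
\mathbb Eu_g^2=\sum_{k=1}^D\frac1{k!\,|R_k|}\sum_{\mathbf e}\Phi_g[\mathbf e]^2 .
$$

The Cauchy–Schwarz inequality gives (8). ∎

## Appendix B: Proof of Proposition 2

First take $g=x_B^1$, where $B$ is a nonempty set of sites, and write $\Phi_B$ for $\Phi_g$. Throughout, $L=(2D)^C$, where $C$ depends only on $n$ and is large enough for each estimate below.

An edge $e=(i,A)$ has $|e|=1+|A|$ *slots*: one output and $|A|$ inputs. For a list $\mathbf e$ of $k\le D$ edges, let $\|\mathbf e\|=\sum_j|e_j|$, and let $V(\mathbf e)$ be the set of sites occurring in it. Its *excess* is

$$
\Delta(\mathbf e)=\|\mathbf e\|+k+|B|-2|V(\mathbf e)|. \tag{B1}
$$

We regard the elements of $B$ as additional input slots. An output slot is *regular* if its site occurs in no other slot. An input slot is *regular* if its site occurs in exactly one other slot, and that slot is an input. Let $\Gamma(\mathbf e)$ be the number of irregular slots.

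We use two further facts about cumulants of monomials in independent signs. First, such a cumulant vanishes unless every sign occurs an even number of times in total. Second,

$$
\kappa=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\Big[\prod_{X\in P}X\Big], \tag{B2}
$$

where $\pi$ runs over the partitions of the arguments. For partitions of $q$ objects, $\sum_\pi(|\pi|-1)!\le q^q$.

### 1. Coefficients of the target

**Lemma 1.** *If $\langle x_B^1\rangle[\mathbf e]\ne0$, then $B\subset V(\mathbf e)$, $\Delta\ge0$, $\Gamma\le2\Delta$, and $|\langle x_B^1\rangle[\mathbf e]|\le L^\Delta$.*

*Proof.* Consider a nonzero term of (6). Connectedness forces $r_j\le D+1<M$ for all $j$, and evenness forces $B\subset V(\mathbf e)$.

Let $a$ be the number of edges with $r_j\ge2$. The outputs of the other $k-a$ edges lie on the cue. Every remaining slot carries a random sign $x_i^r$. If $m$ distinct signs occur, then

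$$
\|\mathbf e\|+|B|-(k-a)=2m+h
$$

for some $h\ge0$. Call the $m$ signs and the $k-a$ cue outputs *objects*. Each object has a site, so $|V(\mathbf e)|=m+k-a-s$ for some $s\ge0$. Substitution in (B1) gives

$$
\Delta=a+h+2s. \tag{B3}
$$

Irregular slots are of three kinds.

- Signs occurring at least four times occupy at most $2h$ slots.
- Signs occurring twice, at least once as an output, occupy at most $2a$ slots.
- At most $2s$ objects share their site with another object. Those not already counted occupy at most $4s$ slots.

Hence $\Gamma\le2\Delta$.

To bound the cumulant, join two arguments when they share a sign that occurs exactly twice. Let $q$ be the number of connected classes. Only partitions into unions of classes contribute to (B2), so $|\kappa|\le q^q$. If $q\ge2$, each class contains a sign occurring at least four times, since otherwise it would be independent of the rest. Thus $q=1$ or $q\le2h$. In both cases $|\kappa|\le(D+1)^{2\Delta}$.

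Finally, $a\le\Delta$, so at most $(1+D^2)^\Delta$ assignments of links contribute to (6). ∎

### 2. Inversion of the change of variables

**Lemma 2.** *If $\Phi_B[\mathbf e]\ne0$, then $B\subset V(\mathbf e)$, $\Delta\ge0$, $\Gamma\le6n\Delta$, and $|\Phi_B[\mathbf e]|\le L^{2\Delta}$.*

*Proof.* Suppose that $\psi_e[\mathbf b]\ne0$ for a list $\mathbf b$ of $b$ edges. In a nonzero term of (6), each of the $|e|$ distinct signs of $\chi_e^r$ occurs in a slot of $\mathbf b$. Every site of $\mathbf b$ outside $V(e)$ occupies at least two slots. Hence

$$
V(e)\subset V(\mathbf b),\qquad 2\,|V(\mathbf b)\setminus V(e)|\le\|\mathbf b\|-|e|. \tag{B4}
$$

For $2\le b\le D$, Eqs. (6) and (B2) also give

$$
|\psi_e[\mathbf b]|\le(2D+1)^b(b+1)^{b+1}\le(3D)^{5(b-1)}. \tag{B5}
$$

Apply the chain rule to (7) and isolate the partition into singletons:

$$
\Phi_B[\mathbf e]=\langle x_B^1\rangle[\mathbf e]-\sum_{j=1}^{k-1}\ \sum_{|\pi|=k-j}\ \sum_{\mathbf e'}\Phi_B[\mathbf e']\prod_{P\in\pi}\psi_{e'_P}[\mathbf e_P]. \tag{B6}
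$$

Here $\pi$ partitions $\{1,\dots,k\}$, the sublist indexed by $P$ is $\mathbf e_P$, and $\mathbf e'$ has one edge $e'_P$ for each block. On a singleton block, $e'_P$ must equal the original edge.

We use induction on $k$. For a nonzero term of the sum, (B4) gives $V(\mathbf e')\subset V(\mathbf e)$ and

$$
2\big(|V(\mathbf e)|-|V(\mathbf e')|\big)\le\|\mathbf e\|-\|\mathbf e'\|.
$$

Consequently,

$$
\Delta(\mathbf e)\ge\Delta(\mathbf e')+j. \tag{B7}
$$

The list $\mathbf e$ arises from $\mathbf e'$ by replacing at most $j$ edges with at most $2j$ edges. There are at most $2nj$ new slots, and their sites include those of the removed slots. Each such site carried at most two regular slots of $\mathbf e'$, and slots at other sites are unaffected. Thus $\Gamma(\mathbf e)\le\Gamma(\mathbf e')+6nj$. Together with Lemma 1 and (B7), this proves the first three claims.

For given $j$, there are at most $D^{2j}$ partitions. By (B4), each allows at most $(nD+1)^{nj}$ lists $\mathbf e'$. By (B5), the product in (B6) is at most $(3D)^{5j}$ in absolute value. These three factors together are at most $L^j$, so

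$$
|\Phi_B[\mathbf e]|\le L^\Delta+\sum_{j=1}^\Delta L^jL^{2(\Delta-j)}\le L^{2\Delta}. \qquad∎
$$

### 3. Counting the lists

Fix $k$, $\Delta$, and $\delta=nk-\|\mathbf e\|\ge0$. We count the lists with $\Phi_B[\mathbf e]\ne0$. By (B1),

$$
2\,|V(\mathbf e)\setminus B|=(n+1)k-\delta-|B|-\Delta .
$$

Order the inputs within each edge. At most $\delta$ edges have fewer than $p$ inputs, so each list has at least $(p!)^{k-\delta}$ ordered versions. There are at most $2nD$ slots, including those of $B$. An ordered version is specified by the following choices.

1. The sizes of the input sets, in at most $D^\delta$ ways.
2. The irregular slots and their partition according to site, in at most $(1+4n^2D^2)^{6n\Delta}$ ways.
3. The partners of the regular slots of $B$, in at most $(nD)^{|B|}$ ways.
4. A perfect matching of the other regular inputs. There are at most $pk$ of these, which gives at most $\sqrt{(pk)!}$ ways.
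5. The sites outside $B$, in at most $N^{|V(\mathbf e)\setminus B|}$ ways.

The number of lists is therefore at most

$$
\frac{\sqrt{(pk)!}}{(p!)^k}\,N^{(n+1)k/2}\Big(\frac L{\sqrt N}\Big)^{|B|+\delta+\Delta}. \tag{B8}
$$

The inequalities $(pk)!\le p^{pk}(k!)^p$ and $p^{p/2}\le p!$ give

$$
\frac{\sqrt{(pk)!}}{k!\,(p!)^k}\le(k!)^{(p-2)/2}\le D^{k(n-3)/2}.
$$

Put $\tau=L^5/\sqrt N$, which is at most $1/2$ if $c_n$ is small and $N$ is large. Lemma 2, Eq. (B8), and condition (9) now yield

$$
\sum_{k=1}^D\frac1{k!\,M^k}\sum_{\mathbf e}\Phi_B[\mathbf e]^2
\le D\sum_{\delta,\Delta\ge0}\tau^{|B|+\delta+\Delta}\le4D\,\tau^{|B|}. \tag{B9}
$$

### 4. Arbitrary functions of the predecessor

Write $g=\sum_{B\ne\emptyset}\hat g_Bx_B^1$, with $\sum_B\hat g_B^2=1$. Then $\Phi_g=\sum_B\hat g_B\Phi_B$, and only sets $B\subset V(\mathbf e)$ contribute to $\Phi_g[\mathbf e]$. Since

$$
\sum_{B\subset V(\mathbf e)}(nD)^{-|B|}\le\Big(1+\frac1{nD}\Big)^{nD}\le3,
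$$

the Cauchy–Schwarz inequality gives

$$
\Phi_g[\mathbf e]^2\le3\sum_B(nD)^{|B|}\hat g_B^2\,\Phi_B[\mathbf e]^2 .
$$

For small $c_n$ and large $N$, we have $M\ge N^2\ge18D^3$ and $nD\tau\le1$. Proposition 1 and (B9) then imply

$$
\big(\mathbb E[fg]\big)^2\le24\,nD^2\tau\,\mathbb Ef^2\le N^{-2/5}\,\mathbb Ef^2 .
$$

This holds conditionally on every cue. Averaging over the cue and applying Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Proposition 3

From now on, $X\prec Y$ means that for every $\eta>0$ there is $c>0$ such that $\mathbb P(|X|>N^\eta Y)\le e^{-N^c}$ for large $N$. Our bounds are uniform in their indices, so they survive unions over polynomially many events.

Let $S$ be a stored pattern $\xi^\nu$, or the corrupted cue, in which case put $\nu=0$. For $\mu\ne\nu$, Hoeffding's inequality gives $N^{-1}\sum_{j\ne i}\xi_j^\mu S_j\prec N^{-1/2}$. Given all sites other than $i$, the crosstalk in $h_i(S)$ is a weighted sum of the independent signs $\xi_i^{\mu+1}$. It is therefore $\prec\sqrt M\,N^{-p/2}\le N^{-\epsilon/2}$. The Gaussian noise contributes a term of variance at most $MN^{-p}$, which obeys the same bound.

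The coefficient of $\xi_i^{\nu+1}$ is at least $(1-2q)^p-o(1)$ with probability tending to one. A union bound over $i$ and the $M+1$ states shows that each state is mapped exactly to $\xi^{\nu+1}$. ∎

## Appendix D: Proof of Proposition 4

### 1. Concentration tools

Let $\varepsilon_r$ and $\varepsilon'_r$ be independent uniform signs. We use the following known inequalities, in dimensions polynomial in $N$.

**(a)** For fixed vectors $a_r,b_r$, the bound on matrix Rademacher series [19] gives

$$
\Big\|\sum_r\varepsilon_ra_rb_r^\top\Big\|^2\prec\max_r|b_r|^2\,\Big\|\sum_ra_ra_r^\top\Big\|+\max_r|a_r|^2\,\Big\|\sum_rb_rb_r^\top\Big\| .
$$

**(b)** Take at most $\bar M$ independent unit vectors $y_r\in\mathbb R^d$, with $d\le\bar M$ and $\mathbb Ey_ry_r^\top=I/d$. For fixed $|c_r|\le1$, the matrix Bernstein inequality [19] gives

$$
\Big\|\sum_rc_r(y_ry_r^\top-I/d)\Big\|\prec\sqrt{\bar M/d}.
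$$

In particular, $\|\sum_ry_ry_r^\top\|\prec\bar M/d$.

**(c)** Take at most $M$ independent centered variables with $\mathbb P(|X_r|>t)\le2\exp(-t^{2/p}/2)$. For fixed $|c_r|\le1$, we have $|\sum_rc_rX_r|\le C_p(\sqrt{Mt}+t^{p/2})$ with probability at least $1-2e^{-t}$ [20].

**(d)** For fixed matrices $A_{rs}$ and a universal constant $C$, decoupling [21] gives

$$
\mathbb P\Big(\Big\|\sum_{r\ne s}\varepsilon_r\varepsilon_sA_{rs}\Big\|>t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{r\ne s}\varepsilon_r\varepsilon'_sA_{rs}\Big\|>t\Big).
$$

Our use of (d) follows Ge and Ma [22].

In (11), $w_r\prec N^{-1/2}$ for $r\ge2$. Call the terms with $3\le r\le M-1$ the *bulk*. They are independent of $x^1$. Replacing $x^r$ by $\sigma_rx^r$ for $2\le r\le M-1$, with independent uniform signs $\sigma_r$, multiplies bulk term $r$ by $\sigma_{r-1}\sigma_r^p$. These products are independent uniform signs. We may thus insert a factor $\varepsilon_r$ in each bulk term without changing the joint law of the bulk and $x^1$.

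We also split the bulk according to the parity of $r$. Given the patterns of one parity, the terms of the other parity have fixed weights $w_r$ and independent vectors $x^r$.

### 2. Error correction

Write $x=x^1$.

**Lemma 3.** *Fix $\epsilon,m_0\in(0,1)$, and let $M\le N^{p-\epsilon}$. With probability at least $1-e^{-N^c}$ for some $c>0$, the iteration $s\leftarrow\operatorname{sgn}T(\cdot,s,\dots,s)$ reaches $x$ or $-x$ in a bounded number of steps, from every $s\in\{\pm1\}^N$ with $|s\cdot x|\ge m_0N$. For odd $p$ it reaches $x$.*

*Proof.* Put $W=T-x^{\otimes p}$. For a fixed unit vector $v$, apply (c) to each half of the bulk of $W(v,\dots,v)$, with $t$ a large multiple of $N$. The two remaining terms are $\prec N^{(p-1)/2}$, uniformly in $v$. A union bound over a net of size $e^{O(N)}$, together with polarization, bounds the multilinear operator norm:

$$
\|W\|\prec\sqrt M+N^{(p-1)/2}\le2N^{(p-\epsilon)/2}.
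$$

Since $x^r\cdot x\prec\sqrt N$ for $r\ge2$, Hoeffding's inequality also gives

$$
\|W(\cdot,x,\dots,x)\|_\infty\prec\sqrt M\,N^{p/2-1}\le N^{p-1-\epsilon/2}.
$$

Suppose that $s\cdot x\ge m_0N$ and that $s$ differs from $x$ at $h$ sites. The signal in $T(\cdot,s,\dots,s)$ is $(s\cdot x)^{p-1}x$, and

$$
|W(\cdot,s,\dots,s)-W(\cdot,x,\dots,x)|\le2(p-1)\|W\|\,N^{(p-2)/2}\sqrt h .
$$

For large $N$, the next state therefore has at most $N^{-\epsilon/2}h$ errors. A bounded number of steps removes all errors. The case $s\cdot x<0$ follows because replacing $s$ by $-s$ multiplies the field by $(-1)^{p-1}$. ∎

### 3. Unfolding

We may assume $\epsilon<1/2$. Put $\bar M=N^{1+p/2-\epsilon}\ge M$, $p_1=\lfloor p/2\rfloor$, $p_2=\lceil p/2\rceil$, and $d_j=\binom N{p_j}\le\bar M$. Define

$$
y_r=d_1^{-1/2}(x_A^r)_{|A|=p_1},\qquad z_r=d_2^{-1/2}(x_A^r)_{|A|=p_2},\qquad F=\sum_{r=1}^Mw_ry_rz_r^\top,
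$$

where $w_1=1$. The entries of $F$ are rescaled entries of $T$. Write $F=y_1z_1^\top+E+E'$, where $E$ is the bulk. Then $\|E'\|\prec N^{-1/2}$, and (a) and (b) give

$$
\|E\|^2\prec\frac{\bar M}{Nd_1}. \tag{D1}
$$

Sums over $r$ and $s$ now run over the bulk. Apply (b) to each parity, and use $\sum_rw_r^2-M/N\prec\sqrt M/N$, which follows from (c). This gives

$$
\Big\|\sum_rw_r^2y_ry_r^\top-\frac M{Nd_1}I\Big\|\prec\frac1N\sqrt{\frac{\bar M}{d_1}} . \tag{D2}
$$

Set $K=F$ for even $p$, and $K=FF^\top-\frac M{Nd_1}I$ for odd $p$. We claim that

$$
\|K-y_1y_1^\top\|\prec N^{-\epsilon/2}. \tag{D3}
$$

For even $p$, this follows from (D1).

Let $p$ be odd. By (D1), the terms of $FF^\top$ that contain $E'$ are $\prec N^{-1/4}$. For distinct random patterns, $z_r\cdot z_s$ is a polynomial of bounded degree in independent signs, with second moment $1/d_2$. Hypercontractivity gives $z_r\cdot z_s\prec d_2^{-1/2}$. By (a),

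$$
|Ez_1|^2\prec\frac{\bar M}{Nd_2}\prec N^{-1/2}.
$$

The terms of $EE^\top$ with $r=s$ are controlled by (D2), whose right side is $O(N^{-1/4})$.

For the terms with $r\ne s$, it suffices by (d) to bound $\sum_r\varepsilon_rw_ry_rb_r^\top$, where

$$
b_r=\sum_{s\ne r}\varepsilon'_sw_s(z_r\cdot z_s)\,y_s .
$$

As above, $|b_r|^2\prec\bar M/(Nd_2)$. The matrix with columns $b_r$ is $\sum_s\varepsilon'_sw_sy_s\gamma_s^\top$, where the $\gamma_s$ are the columns of the Gram matrix of the $z_r$ with its diagonal removed. We have $|\gamma_s|^2\prec\bar M/d_2$ and, by (b), $\|\sum_s\gamma_s\gamma_s^\top\|\prec(\bar M/d_2)^2$. Two applications of (a) give

$$
\Big\|\sum_rb_rb_r^\top\Big\|\prec\frac{\bar M^2}{Nd_1d_2},\qquad
\Big\|\sum_r\varepsilon_rw_ry_rb_r^\top\Big\|^2\prec\frac{\bar M^2}{N^2d_1d_2}\prec N^{-2\epsilon}.
$$

This proves (D3).

### 4. Construction of the readout and the algorithm

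Fix an integer $\ell\ge1+p/\epsilon$, and put $R=K-y_1y_1^\top$. In the expansion of $K^\ell-y_1y_1^\top$, every term other than $R^\ell$ has rank at most one and contains a factor $R$. The trace norm of $R^\ell$ is at most $d_1\|R\|^\ell$. Hence the trace norm of $K^\ell-y_1y_1^\top$ is $\prec N^{-\epsilon/2}$.

Embed $\mathbb R^{d_1}$ isometrically in $(\mathbb R^N)^{\otimes p_1}$, as the symmetric tensors that vanish on repeated indices. Let $\Pi$ be the partial trace of $K^\ell$ over all factors but one. The same operation sends $y_1y_1^\top$ to

$$
\frac{(N-p_1)\,xx^\top+(p_1-1)I}{N(N-1)} .
$$

A partial trace does not increase the trace norm, which dominates the Frobenius norm. Therefore

$$
\|\Pi-xx^\top/N\|_{\rm F}\prec N^{-\epsilon/2}. \tag{D4}
$$

The readout $f=N\Pi_{12}$ has degree at most $2\ell$ and is always bounded by a fixed power of $N$. Equation (D4) and permutation symmetry give $\mathbb E(f-x_1x_2)^2\to0$. This proves (i).

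By (D4), the signs of the leading eigenvector of $\Pi$ agree with $x$ or $-x$ at all but $o(N)$ sites. Since $1+p/2\le p$, Lemma 3 converts this state into $x$ for odd $p$, and into $s=\pm x$ for even $p$. By a union bound, these statements and (D3) hold simultaneously for all $M$ cues.

For even $p$, contract $J$ once more, now with $s$. The matrix $F$ is linear in the cue. By (D3), its eigenvalue of largest modulus is close to $+1$ if $s=x$, and close to $-1$ if $s=-x$. This fixes the sign and proves (ii). ∎

## Appendix E: Proof of Proposition 5

We use the following special case of the strong convergence theorem of Brailovskaya and van Handel [23], which builds on Ref. [24].

*Let $X_N$ be a sum of independent centered symmetric $N\times N$ random matrices, with $\|\mathbb EX_N^2-I\|\to0$. Suppose that, for some $c>0$, each summand and the covariance matrix of the entries of $X_N$ have operator norm at most $N^{-c}$. Then, in probability, the spectral distribution of $X_N$ converges to the semicircle law on $[-2,2]$, and $\|X_N\|\to2$.*

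We keep the notation of Appendix D, now with $p=2$, $\bar M=N^2$, $y_r=x^r/\sqrt N$, and $F=T/N$. Since $N^{-1}\sum_rw_r\prec N^{-1/2}$, we have $\|F-y_1y_1^\top-H\|\prec N^{-1/2}$, where $H$ is the bulk with its diagonal removed. The matrix $H$ is independent of $y_1$ and has the law of

$$
\sum_r\varepsilon_rw_r\big(y_ry_r^\top-I/N\big).
$$

Condition on the patterns in this sum, leaving the $\varepsilon_r$ random. Equation (D2) gives $\|\mathbb E_\varepsilon H^2-(M/N^2)I\|\prec N^{-1/2}$, and each summand has norm $\prec N^{-1/2}$. Applying (b) to the vectors $\binom N2^{-1/2}(x_i^rx_j^r)_{i<j}$ shows that the covariance matrix of the entries has norm $\nu^2\prec1/N$.

The theorem therefore applies to $H/\sqrt\alpha$ along every sequence of patterns satisfying these bounds. Moreover, $\|H\|$ is a convex $\nu$-Lipschitz function of the signs. By Talagrand's inequality [25], it exceeds its median by $\eta$ with probability at most $4\exp(-c\eta^2/\nu^2)$. For each fixed $\eta>0$, it follows that

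$$
\mathbb P\big(\|H\|>2\sqrt\alpha+\eta\big)\le e^{-N^{c}} \tag{E1}
$$

for some $c>0$ and all large $N$.

The outlier is found by the usual resolvent argument [26]. For fixed $z>2\sqrt\alpha$, put $G(z)=y_1^\top(z-H)^{-1}y_1$. Given $H$ with norm bounded away from $z$, both $G(z)$ and $G'(z)$ have variance $O(1/N)$. They converge in probability to $\gamma(z)$ and $\gamma'(z)$, where

$$
\gamma(z)=\frac{z-\sqrt{z^2-4\alpha}}{2\alpha}.
$$

By monotonicity, the convergence is locally uniform.

An eigenvalue of $H+y_1y_1^\top$ above the spectrum of $H$ is a solution of $G(z)=1$. Its unit eigenvector has squared overlap $-1/G'(z)$ with $y_1$. Since $\alpha<1$, we have $\gamma(1+\alpha)=1$ and $-1/\gamma'(1+\alpha)=1-\alpha$. The remaining eigenvalues lie in $[-\|H\|,\|H\|]$ by interlacing. The gap $1+\alpha-2\sqrt\alpha$ is positive, so the same conclusions hold for $F$ up to $o(1)$. This proves (12).

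To construct a readout, choose $\eta$ so small that

$$
I_0=[-2\sqrt\alpha-2\eta,\,2\sqrt\alpha+2\eta]\quad\text{and}\quad I_1=[1+\alpha-\eta,\,1+\alpha+\eta]
$$

are disjoint. By Weierstrass approximation, there is a polynomial mapping $[-4,4]$ into $[0,1]$ that is at most $1/3$ on $I_0$ and at least $2/3$ on $I_1$. Compose it with the polynomial $t\mapsto\mathbb P(\mathrm{Bin}(k,t)>k/2)$, where $k$ is a large multiple of $\ln N$. The result $P$ has degree $O(\ln N)$ and maps $[-4,4]$ into $[0,1]$. It satisfies $P\le N^{-2}$ on $I_0$ and $P\ge1-N^{-2}$ on $I_1$.

By (E1), outside an event of probability $e^{-N^c}$, the spectrum of $F$ lies in $[-4,4]$ and all eigenvalues but the largest lie in $I_0$. On the exceptional event $\|P(F)\|\le N^{O(\ln N)}$, so that event contributes $o(1)$ to the following expectations:

$$
\mathbb E\|P(F)\|_{\rm F}^2\to1,\qquad\mathbb E\operatorname{Tr}P(F)\to1,\qquad\mathbb E\,y_1^\top P(F)y_1\to1-\alpha .
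$$

For $f=NP(F)_{12}$, permutation symmetry now gives $\mathbb Ef^2\le1+o(1)$ and

$$
\mathbb E[f\,x_1x_2]=\frac{\mathbb E\big[N\,y_1^\top P(F)y_1-\operatorname{Tr}P(F)\big]}{N-1}\to1-\alpha. \qquad∎
$$
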